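# A short proof of the non-commutative Bayes' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parzygnat and Russo determined when a completely positive unital map between finite-dimensional $C^*$-algebras has a Bayesian inverse with respect to a state that need not be faithful. We give a short proof of their theorem by writing down the least completely positive solution of the Bayes condition. Its Choi matrix is $LDL^\dagger$, where $L$ is a partial Cholesky factor of the Choi matrix of the dual map and $D$ is the ratio of the prior to the marginal likelihood. This matrix is visibly positive, and one commutation shows that it satisfies the Bayes condition. The only tools are Choi's theorem and the polar decomposition, and direct sums need no separate treatment. The formula also describes all Bayesian inverses and decides exactly when there is only one.

*2020 Mathematics Subject Classification.* 46L53, 81P45 (Primary); 15A23, 15A83 (Secondary).

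*Key words and phrases.* Bayesian inversion; quantum probability; Choi matrix; Cholesky factorization; non-faithful state.

**Contents**

1. Introduction and outline
2. Choi matrices and Cholesky factors
3. The quantum Bayes' theorem in finite dimensions
4. Consequences and examples of Bayesian inversion

## 1 Introduction and outline

Bayes' rule reverses a conditional probability once a prior has been chosen. On finite sets this is always possible, and outcomes of probability zero cause no trouble because the reversed map can be chosen freely on them. For quantum channels a reversal may fail to exist, and the part of the system that the state does not see can be responsible for the failure. Parzygnat and Russo [11] identified the precise obstructions for the following notion of reversal.

**Definition 1.1.** Let $F:\mathcal B\to\mathcal A$ be a completely positive (CP) unital map of finite-dimensional $C^*$-algebras. Given a state $\omega$ on $\mathcal A$, write $\xi:=\omega\circ F$. A linear map $G:\mathcal A\to\mathcal B$ is a ***Bayes map*** for $(F,\omega)$ if

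$$\xi\big(G(A)B\big)=\omega\big(AF(B)\big)\qquad\forall\;A\in\mathcal A,\;B\in\mathcal B.\tag{1.2}$$

A CP unital Bayes map is a ***Bayesian inverse***.

Condition (1.2) fixes one block row $[\mathfrak A\;\;\mathfrak B]$ of the Choi matrix of $G$. The main theorem of [11] (Theorem 5.62 for matrix algebras, Theorem 6.22 for direct sums) says that a Bayesian inverse exists exactly when $\mathfrak A$ is self-adjoint and a partial trace of $\mathfrak B^\dagger\hat{\mathfrak A}\mathfrak B$ is small enough. Here the hat denotes the pseudoinverse. The difficulty is to show that self-adjointness of $\mathfrak A$ already lets the row be extended to a positive matrix. In [11] this is done by checking the hypotheses of the generalized Schur complement criterion, through two calculations with the entries of Kraus operators. We know of no other proof in the literature.

We construct the extension directly. The model is the classical rule for a likelihood $f$, prior $p$, and marginal likelihood $q$, arranged as

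$$g_{xy}=\sqrt{f_{yx}}\;\frac{p_x}{q_y}\;\sqrt{f_{yx}}.\tag{1.3}$$

Let $\rho$ and $\sigma$ be the density matrices of $\omega$ and $\xi$. The ratio $p/q$ becomes $D=\rho^T\otimes\hat\sigma$, and $f$ becomes the Choi matrix $C$ of the dual of $F$. The right replacement for $\sqrt f$ is the first block column $L$ of the Cholesky factor of $C$, with blocks determined by the support of $\xi$. Self-adjointness of $\mathfrak A$ means that $D$ commutes with the top block of $L$, and this is all that is needed for the positive matrix

$$M=LDL^\dagger\tag{1.4}$$

to have the prescribed row. The same factorization, applied to any other positive solution, shows that $M$ is the least one. It then remains only to normalize.

Section 2 fixes conventions and proves the one factorization lemma we use. Section 3 proves the theorem of Parzygnat and Russo (Theorem 3.12) for all finite-dimensional $C^*$-algebras, including its uniqueness statement, and then compares the argument with earlier work. No result of [11] is assumed. Section 4, which is not needed for the proof, gives further consequences of (1.4) and two examples.

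## 2 Choi matrices and Cholesky factors

**Notation 2.1.** We realize $\mathcal A=\bigoplus_{x\in X}\mathcal M_{m_x}(\mathbb C)$ and $\mathcal B=\bigoplus_{y\in Y}\mathcal M_{n_y}(\mathbb C)$ as block diagonal matrices of sizes $m$ and $n$, with the ordinary trace. Positive means positive semidefinite, and $\mathrm{Ad}_V(B):=VBV^\dagger$.

The ***pseudoinverse*** $\hat S$ of a self-adjoint matrix $S$ is obtained by inverting its nonzero eigenvalues, and $S\hat S$ is its ***support***. These matrices, and $S^{1/2}$ when $S\ge0$, are polynomials in $S$ without constant term. In particular, they lie in any algebra that contains $S$.

The ***dual*** $F^*:\mathcal A\to\mathcal B$ of $F$ is defined by $\operatorname{tr}(F^*(A)B)=\operatorname{tr}(AF(B))$. It is CP whenever $F$ is. The ***Choi matrix*** of a linear map $G:\mathcal A\to\mathcal B$ is

$$\operatorname{Choi}(G):=\sum_{i,j}E_{ij}\otimes G(E_{ij})\in\mathcal A\otimes\mathcal B,\tag{2.2}$$

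where, here and below, the sum runs over the matrix units $E_{ij}$ that belong to $\mathcal A$. This is a linear bijection from the space of such maps onto $\mathcal A\otimes\mathcal B$.

We use three standard facts.

**(a)** $G$ is CP if and only if $\operatorname{Choi}(G)\ge0$. This is Choi's theorem [4], applied to each summand of $\mathcal A$.

**(b)** The partial trace $\operatorname{tr}_{\mathcal A}(A\otimes B):=\operatorname{tr}(A)B$ is a positive, trace-preserving $\mathcal B$-bimodule map, and $\operatorname{tr}_{\mathcal A}\operatorname{Choi}(G)=G(1)$.

**(c)** If $S,T\ge0$ and $\operatorname{tr}(ST)=0$, then $ST=0$. Indeed, $\operatorname{tr}(ST)$ is the squared Hilbert–Schmidt norm of $S^{1/2}T^{1/2}$.

Since $AE_{ij}=\sum_kA_{ki}E_{kj}$ and $\sum_iA_{ki}E_{ij}=A^TE_{kj}$, we also have

$$\operatorname{Choi}\big(B\,G(A\;\cdot\;)\big)=(A^T\otimes B)\operatorname{Choi}(G)\qquad\forall\;A\in\mathcal A,\;B\in\mathcal B.\tag{2.3}$$

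**Lemma 2.4.** *Let $Z$ be a positive matrix and $\Pi$ an orthogonal projection. Set $R:=(\Pi Z\Pi)^{1/2}$ and $L:=Z\hat R$. Then*

$$\Pi L=R,\qquad RL^\dagger=\Pi Z,\qquad(\Pi Z)^\dagger\,\widehat{\Pi Z\Pi}\,(\Pi Z)=LL^\dagger\le Z.\tag{2.5}$$

*Proof.* Note that $\hat R=\Pi\hat R=\hat R\Pi$. The polar decomposition of $Z^{1/2}\Pi$ is $UR$, with partial isometry $U=Z^{1/2}\hat R$. Thus $L=Z^{1/2}U$, and

$$\Pi L=R^2\hat R=R,\qquad LR=Z^{1/2}UR=Z\Pi,$$

$$Z\Pi\hat R^2\Pi Z=LL^\dagger=Z^{1/2}UU^\dagger Z^{1/2}\le Z.\qquad\square$$

**Remark 2.6.** The lemma is classical. It is the first step of the block Cholesky factorization, and its inequality says that the Schur complement of a positive matrix is positive [1].

## 3 The quantum Bayes' theorem in finite dimensions

### 3.1 Bayes maps and the ratio of the states

**Notation 3.1.** Let $F,\omega,\xi$ be as in Definition 1.1. Write $\omega=\operatorname{tr}(\rho\;\cdot\;)$ with $\rho\in\mathcal A$, so that $\xi=\operatorname{tr}(\sigma\;\cdot\;)$ with $\sigma:=F^*(\rho)$. Let $P$ be the support of $\sigma$ and $P^\perp:=1-P$. Following [11], define

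$$\mathfrak A:=\sum_{i,j}E_{ij}\otimes\hat\sigma F^*(\rho E_{ij})P,\qquad\mathfrak B:=\sum_{i,j}E_{ij}\otimes\hat\sigma F^*(\rho E_{ij})P^\perp.\tag{3.2}$$

We work with three positive elements of $\mathcal A\otimes\mathcal B$:

$$C:=\operatorname{Choi}(F^*),\qquad D:=\rho^T\otimes\hat\sigma,\qquad\Pi:=1\otimes P.\tag{3.3}$$

They satisfy $\Pi D=D=D\Pi$, and (2.3) gives

$$\mathfrak A=DC\Pi,\qquad\mathfrak B=DC\Pi^\perp.\tag{3.4}$$

**Lemma 3.5.** *A linear map $G:\mathcal A\to\mathcal B$ is a Bayes map if and only if its Choi matrix $Z$ satisfies*

$$\Pi Z=DC.\tag{3.6}$$

*Proof.* Condition (1.2) reads $\operatorname{tr}(\sigma G(A)B)=\operatorname{tr}(F^*(\rho A)B)$ for all $A$ and $B$, that is, $\sigma G(\;\cdot\;)=F^*(\rho\;\cdot\;)$. By (2.3), this is equivalent to $(1\otimes\sigma)Z=(\rho^T\otimes1)C$.

By (2.3) and (b), the trace of $(\rho^T\otimes P^\perp)C$ is $\operatorname{tr}(P^\perp\sigma)=0$. This product therefore vanishes by (c), so

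$$(\rho^T\otimes1)C=(\rho^T\otimes P)C=(1\otimes\sigma)DC.\tag{3.7}$$

Hence (1.2) is equivalent to $(1\otimes\sigma)(Z-DC)=0$. This is (3.6), because $1\otimes\sigma$ and $\Pi$ have the same kernel and $\Pi D=D$. $\square$

### 3.2 The least positive solution and Bayesian inversion

From now on, $R:=(\Pi C\Pi)^{1/2}$ and $L:=C\hat R$ denote the factors that Lemma 2.4 associates with $C$.

**Proposition 3.8.** *If $\mathfrak A^\dagger=\mathfrak A$, then $M:=LDL^\dagger$ is the least positive solution of (3.6), and*

$$M=\mathfrak A+\mathfrak B+\mathfrak B^\dagger+\mathfrak B^\dagger\hat{\mathfrak A}\mathfrak B.\tag{3.9}$$

*Proof.* Clearly $M\ge0$. Since $\mathfrak A=D\Pi C\Pi=DR^2$ is self-adjoint, $D$ commutes with $R^2$ and hence with $R$. By (2.5),

$$\Pi M=RDL^\dagger=DRL^\dagger=D\Pi C=DC,\tag{3.10}$$

so $M$ is a solution.

Next, $\hat RD\hat R=D\hat{\mathfrak A}D$. Indeed, on a joint eigenvector of $D$ and $R$ with eigenvalues $d$ and $r$, both sides act as $d/r^2$ if $dr\ne0$ and as $0$ otherwise. Therefore

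$$M=C\hat RD\hat RC=(DC)^\dagger\,\hat{\mathfrak A}\,(DC).\tag{3.11}$$

Any positive solution $Z$ has $\Pi Z=DC$ and $\Pi Z\Pi=\mathfrak A$, so the inequality in (2.5), applied to $Z$, says that $M\le Z$.

Finally, (3.11) gives $\Pi^\perp M\Pi^\perp=\mathfrak B^\dagger\hat{\mathfrak A}\mathfrak B$. The other three blocks in (3.9) come from $\Pi M=\mathfrak A+\mathfrak B$ and $M^\dagger=M$. $\square$

**Theorem 3.12** (The non-commutative Bayes' theorem of Parzygnat and Russo). *In Notation 3.1, a Bayesian inverse of $(F,\omega)$ exists if and only if*

$$\mathfrak A^\dagger=\mathfrak A\qquad\text{and}\qquad\operatorname{tr}_{\mathcal A}\big(\mathfrak B^\dagger\hat{\mathfrak A}\mathfrak B\big)\le P^\perp.\tag{3.13}$$

*When (3.13) holds with equality in the second condition, there is exactly one Bayesian inverse.*

*Proof.* By (a), (b), and Lemma 3.5, Bayesian inverses correspond to positive solutions $Z\in\mathcal A\otimes\mathcal B$ of (3.6) with $\operatorname{tr}_{\mathcal A}Z=1$. If one exists, then $\mathfrak A=\Pi Z\Pi$ is self-adjoint. We may therefore assume $\mathfrak A^\dagger=\mathfrak A$ throughout. Set

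$$\Delta:=P^\perp-\operatorname{tr}_{\mathcal A}\big(\mathfrak B^\dagger\hat{\mathfrak A}\mathfrak B\big).$$

By (3.2), $\operatorname{tr}_{\mathcal A}\mathfrak A=\hat\sigma\sigma P=P$ and $\operatorname{tr}_{\mathcal A}\mathfrak B=\hat\sigma\sigma P^\perp=0$. Thus (3.9) gives $\operatorname{tr}_{\mathcal A}M=1-\Delta$. Also $P\Delta=0$, because $\Pi\mathfrak B^\dagger=0$.

($\Rightarrow$) Let $Z$ be the Choi matrix of a Bayesian inverse. Proposition 3.8 gives $Z-M\ge0$, so $\Delta=\operatorname{tr}_{\mathcal A}(Z-M)\ge0$. If $\Delta=0$, then $Z-M$ is positive with trace zero. Hence $Z=M$, which proves uniqueness.

($\Leftarrow$) If $\Delta\ge0$, then $Z:=M+\frac1m(1\otimes\Delta)$ is positive, $\Pi Z=\Pi M=DC$, and $\operatorname{tr}_{\mathcal A}Z=1$. $\square$

**Remark 3.14.** For matrix algebras, Theorem 3.12 is [11, Theorem 5.62]. Reading it block by block gives [11, Theorem 6.22], as follows. Write $\rho=\bigoplus_xp_x\rho_x$ and $\sigma=\bigoplus_yq_y\sigma_y$ with density matrices $\rho_x$ and $\sigma_y$. Let $Q_y$ be the support of $\sigma_y$, and let $F_{xy}:\mathcal M_{n_y}(\mathbb C)\to\mathcal M_{m_x}(\mathbb C)$ be the components of $F$.

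If $q_y=0$, the $(x,y)$ blocks of $\mathfrak A$ and $\mathfrak B$ vanish, and (3.13) imposes nothing there. If $q_y>0$, these blocks are

$$\mathfrak A_{yx}=\frac{p_x}{q_y}\sum_{i,j=1}^{m_x}E_{ij}\otimes\widehat{\sigma_y}F_{xy}^*(\rho_xE_{ij})Q_y,\qquad\mathfrak B_{yx}=\frac{p_x}{q_y}\sum_{i,j=1}^{m_x}E_{ij}\otimes\widehat{\sigma_y}F_{xy}^*(\rho_xE_{ij})Q_y^\perp.$$

Products and pseudoinverses are computed blockwise. So (3.13) says that for every $y$ with $q_y>0$, each $\mathfrak A_{yx}$ is self-adjoint and

$$\sum_{x\in X}\operatorname{tr}_{\mathcal M_{m_x}(\mathbb C)}\big(\mathfrak B_{yx}^\dagger\widehat{\mathfrak A_{yx}}\mathfrak B_{yx}\big)\le Q_y^\perp.$$

**Remark 3.15.** The use of Choi matrices and the correction term $\frac1m(1\otimes\Delta)$ are taken from [11], and Lemma 3.5 is a Choi matrix version of Proposition 5.1 there. The two proofs differ in how they obtain positivity.

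Parzygnat and Russo start from the right-hand side of (3.9) and invoke the generalized Schur complement criterion. To apply it, they prove $\mathfrak A\ge0$ by an entrywise calculation with Kraus operators (their Proposition 5.12). They prove $\ker\mathfrak A\subseteq\ker\mathfrak B^\dagger$ by a second such calculation, after permuting the Choi matrix (their Appendix A). Their Section 6 then adapts the argument to direct sums. Here neither hypothesis has to be checked, since $LDL^\dagger$ is positive by its form. The two calculations and the criterion are replaced by Lemma 2.4, (3.10), and (3.11).

Among later works, Giorgetti, Parzygnat, Ranallo, and Russo [6, Theorem 5.3] relate the criterion to the modular group, building on the results of [11]. Bhat and Chongdar [3, Theorem 3.4] prove, for arbitrary $C^*$-algebras, that a map prescribed on one block column has a least CP completion provided that it has a CP completion at all. Minimality in Proposition 3.8 is an instance of their theorem, but existence is not. For positive solutions of general linear matrix equations, see Khatri and Mitra [7].

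**Remark 3.16.** Two known expressions are close to (1.4). The first is $D^{1/2}CD^{1/2}$, the Choi matrix of the map $\mathrm{Ad}_{\hat\sigma^{1/2}}\circ F^*\circ\mathrm{Ad}_{\rho^{1/2}}$ of Petz [10] and Leifer [8]. When $\mathfrak A^\dagger=\mathfrak A$, it equals $RDR=\Pi M\Pi$, which recovers [11, Corollary 5.32]. The second is $C^{1/2}DC^{1/2}$, to which $M$ reduces when $\sigma$ is invertible. Operators of this shape are used by Bai, Šafránek, Schindler, Buscemi, and Scarani [2, (31)–(32)] to represent forward and reverse processes.

Neither expression can replace $M$ when $\sigma$ is singular. For $F=\mathrm{id}$ on $\mathcal M_2(\mathbb C)$ and $\rho=E_{11}$, they equal $E_{11}\otimes E_{11}$ and $\frac12C$, and neither solves (3.6). In this case $M=C$, the Choi matrix of the identity.

## 4 Consequences and examples of Bayesian inversion

When $\mathfrak A^\dagger=\mathfrak A$, let $G_0$ be the CP map with Choi matrix $M$, so that $\Delta=1-G_0(1)$.

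**Corollary 4.1.** *Suppose $\mathfrak A^\dagger=\mathfrak A$. The Bayesian inverses of $(F,\omega)$ are precisely the maps $G_0+H$, where $H:\mathcal A\to\mathcal B$ is CP and $H(1)=\Delta$. If $\dim\mathcal A>1$, there is exactly one if and only if $\Delta=0$.*

*Proof.* The proof of Theorem 3.12 shows that every Bayesian inverse has this form. Conversely, any such $H$ has $\operatorname{tr}(\Pi\operatorname{Choi}(H))=\operatorname{tr}(P\Delta)=0$. Then $\Pi\operatorname{Choi}(H)=0$ by (c), so the CP unital map $G_0+H$ is a Bayes map.

For the last claim, Theorem 3.12 leaves only the case $0\ne\Delta\ge0$. In that case, distinct states $\varphi$ on $\mathcal A$ give distinct choices $H=\varphi(\;\cdot\;)\Delta$. $\square$

Diagonalizing $D$ in (1.4) gives a criterion that involves no pseudoinverses.

**Corollary 4.2.** *Let $\mathcal A$ and $\mathcal B$ be matrix algebras. Then $(F,\omega)$ has a Bayesian inverse if and only if there are a Kraus decomposition $F=\sum_\alpha\mathrm{Ad}_{V_\alpha}$ and numbers $\lambda_\alpha\ge0$ such that*

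$$\rho V_\alpha=\lambda_\alpha V_\alpha\sigma\quad\forall\;\alpha\qquad\text{and}\qquad\sum_\alpha\lambda_\alpha V_\alpha^\dagger V_\alpha\le1.\tag{4.3}$$

*Proof.* ($\Rightarrow$) Let $\{u_\alpha\}$ be an orthonormal eigenbasis of $D$ with eigenvalues $\lambda_\alpha$, and put $w_\alpha:=Lu_\alpha$. Since $D$ commutes with $R=\Pi L$, we have $Dw_\alpha=DRu_\alpha=\lambda_\alpha\Pi w_\alpha$. By (2.5), $C-LL^\dagger$ is positive and is annihilated by $\Pi$. It is therefore a sum of further terms $w_\alpha w_\alpha^\dagger$ with $\Pi w_\alpha=0$, to which we assign $\lambda_\alpha:=0$. For the enlarged family,

$$C=\sum_\alpha w_\alpha w_\alpha^\dagger,\qquad M=\sum_\alpha\lambda_\alpha w_\alpha w_\alpha^\dagger,\qquad Dw_\alpha=\lambda_\alpha\Pi w_\alpha.$$

Define $V_\alpha$ by $w_\alpha=\sum_ie_i\otimes V_\alpha^\dagger e_i$, so that $w_\alpha w_\alpha^\dagger=\operatorname{Choi}(\mathrm{Ad}_{V_\alpha^\dagger})$. Then $F=\sum_\alpha\mathrm{Ad}_{V_\alpha}$ and $\sum_\alpha\lambda_\alpha V_\alpha^\dagger V_\alpha=G_0(1)\le1$. Each $w_\alpha$ lies in the range of $C$, so (3.7) gives $(\rho^T\otimes1)w_\alpha=\lambda_\alpha(1\otimes\sigma)w_\alpha$. This says $V_\alpha^\dagger\rho=\lambda_\alpha\sigma V_\alpha^\dagger$.

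($\Leftarrow$) The CP map $G_1:=\sum_\alpha\lambda_\alpha\mathrm{Ad}_{V_\alpha^\dagger}$ satisfies $\sigma G_1(A)=\sum_\alpha V_\alpha^\dagger\rho AV_\alpha=F^*(\rho A)$. In particular, $\sigma(1-G_1(1))=0$. Hence $A\mapsto G_1(A)+\frac1m\operatorname{tr}(A)(1-G_1(1))$ is a Bayesian inverse. $\square$

**Remark 4.4.** For a faithful invariant state $\rho=\sigma$, the first condition in (4.3) is familiar from the study of detailed balance. It appears in the privileged representations of Fagnola and Umanità [5] and in the fluctuation theorems of Manzano, Horowitz, and Parrondo [9].

**Example 4.5.** We recompute the example at the end of [11, Section 5.2], which shows that the second condition in (3.13) can fail when the first holds. Fix $0<q<1$. In $\mathbb C^2\otimes\mathbb C^3$, set $u_1:=e_1\otimes e_1$, $u_2:=e_1\otimes e_2$, $v:=e_2\otimes e_3$, and

$$w_1:=\sqrt q\,u_1+\sqrt{1-q}\,v,\qquad w_2:=\sqrt{1-q}\,u_2+\sqrt q\,v.$$

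Define $F:\mathcal M_3(\mathbb C)\to\mathcal M_2(\mathbb C)$ by $C=w_1w_1^\dagger+w_2w_2^\dagger$, and take $\rho=E_{11}$. Then $\sigma=\operatorname{diag}(q,1-q,0)$. Both $D$ and $R$ are diagonal, so $\mathfrak A$ is self-adjoint. Moreover,

$$L=w_1u_1^\dagger+w_2u_2^\dagger,\qquad M=\frac{w_1w_1^\dagger}{q}+\frac{w_2w_2^\dagger}{1-q},\qquad\Delta=\Big(1-\frac{1-q}{q}-\frac{q}{1-q}\Big)E_{33}.$$

The last coefficient is at most $-1$, so no Bayesian inverse exists.

**Example 4.6.** Let $\mathcal A=\mathbb C^X$ and $\mathcal B=\mathbb C^Y$, so that $F$ is given by a stochastic matrix $(f_{yx})$ and the states by probability vectors $p$ and $q$. Every matrix in Section 3 is then real and diagonal. If $q_y>0$, the $(x,y)$ entries of $L$ and $D$ are $\sqrt{f_{yx}}$ and $p_x/q_y$. Otherwise both vanish. Thus (1.4) becomes (1.3), and $\Delta$ is the indicator function of $\{y:q_y=0\}$. Corollary 4.1 says that the Bayesian inverses are given by Bayes' rule where $q_y>0$ and by arbitrary probability distributions on $X$ elsewhere.
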